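\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gmin}{g_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{An interior point method for nonsmooth derivative-free optimization with degenerate equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study black-box problems with bounds, equality constraints and unrelaxable inequality constraints. Derivative-free penalty-barrier methods are known to approach KKT points of such problems along a subsequence, if the functions are continuously differentiable and the Mangasarian--Fromovitz constraint qualification holds. We give a randomized method that approaches KKT points almost surely when the functions are only Lipschitz continuous, under a strictly weaker qualification. The guarantee extends to the whole sequence of iterates and comes with a polynomial bound on the number of evaluations. For semialgebraic or definable problems, the iterates converge to a single KKT point. In the smooth case the new qualification amounts to an error bound together with a condition on the inequalities and bounds alone. It is the weakest condition under which our stationarity test forces bounded multipliers, and it also suffices for the deterministic algorithm LOG-DFL with quadratic penalty.
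\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad l\le x\le u,
\end{equation}
where $l<u$ are vectors of $\R^n$ and the functions $f:\R^n\to\R$, $g:\R^n\to\R^m$, $h:\R^n\to\R^q$ are locally Lipschitz. We write
\[
X=\{x:l\le x\le u\},\qquad \cS=\{x:g(x)\le0\},\qquad \Omega=\{x\in X:g(x)<0\},
\]
and $\cF=\{x\in\cS\cap X:h(x)=0\}$. A point $x_0\in\Omega$ is given. An \emph{evaluation} at $x\in X$ returns $f(x)$, $g(x)$ and $h(x)$ if $x\in\Omega$, and otherwise only reports a failure.

We work with the merit function
\[
P(x;\eps)=f(x)-\eps\sum_{\ell=1}^m\log[-g_\ell(x)]+\frac1\eps\sum_{j=1}^q\big[(|h_j(x)|-\zeta\eps)^+\big]^2,
\]
set to $+\infty$ unless $g(x)<0$. The constant $\zeta\in\{0,1\}$ is fixed throughout. The value $\zeta=0$ gives the classical mixed function of \cite{FM}. The value $\zeta=1$ is needed only for the finite-accuracy estimate of Proposition~\ref{certificate}.

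Unrelaxable constraints arise when a simulation cannot run outside some region. Direct search methods traditionally handle them with an extreme barrier \cite{AD}. Brilli, Liuzzi and Lucidi \cite{BLL} used a logarithmic barrier instead, in the coordinate linesearch algorithm LOG-DFL. Their main result \cite[Theorem 4.4]{BLL} concerns $C^1$ functions and the subsequence of iterates at which $\eps$ is reduced. It states that if all limit points of this subsequence satisfy the Mangasarian--Fromovitz constraint qualification (MFCQ), then they are KKT points. In \cite{BCLS} the approach is carried over to direct search, again under smoothness and the MFCQ. The recent method MADS-PIP \cite{PIP} allows Lipschitz functions. Its analysis gives feasibility for general constraints, but stationarity only for inequality constrained problems, and it also concerns a subsequence.

Other work on Lipschitz problems includes an exact penalty method for relaxable inequalities \cite{FLLR}, and evaluation bounds at fixed accuracy for inequality constraints, with noisy function values \cite{UKK} or with subgradients \cite{GJ}. Without constraints, a point that is $(\delta,\eta)$-stationary in the sense of Goldstein \cite{Gold} can be found with $O(n\delta^{-1}\eta^{-3})$ function values \cite{KS}; see \cite{BK} for set constraints. As for degenerate smooth problems, a local error bound is the weakest qualification that keeps the multipliers of a safeguarded augmented Lagrangian method bounded \cite{AHPS}. For infeasible interior point methods, \cite{HHY} relates bounded multipliers to reducing the infeasibility and the barrier parameter at the same rate. Both of these works use derivatives and allow the inequalities to be violated.

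We strengthen the theorem of \cite{BLL} in the following respects.
\begin{itemize}
\item[i)] \emph{No differentiability.} We obtain KKT points in the sense of Clarke for Lipschitz $f$, $g$ and $h$. This includes the equality constrained case, which the stationarity result of \cite{PIP} does not cover.
\item[ii)] \emph{A weaker qualification.} It allows redundant equalities and always holds for consistent affine constraints. For smooth problems we characterize it, and show that it can replace the MFCQ for LOG-DFL itself with quadratic penalty.
\item[iii)] \emph{The whole sequence.} Stationarity is not confined to a subsequence, and for definable problems the iterates converge.
\item[iv)] \emph{A cost bound.} Up to logarithms, the number of evaluations has the order $n\delta^{-1}\eta^{-3}$ of the unconstrained case.
\end{itemize}

Section~\ref{sec:not} fixes the notation and introduces the qualification. Section~\ref{sec:fixed} describes a procedure that decreases $P$ for a given $\eps$. Section~\ref{sec:main} contains the algorithm and the main result, Theorem~\ref{main}. Smooth problems are treated in Section~\ref{sec:smooth}, and Section~\ref{sec:end} closes the paper. The more technical arguments are collected in Appendix~\ref{app}.

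\section{Notation and preliminary results}\label{sec:not}

The norm $\|\cdot\|$ is Euclidean, $e^i$ is the $i$th coordinate vector, and $t^+=\max\{t,0\}$. We set $\gmin(x)=\min_\ell|g_\ell(x)|$, which is $+\infty$ if $m=0$. The number $\Lambda\ge1$ is a Lipschitz constant, on a neighborhood of $X$, of $f$, of each $g_\ell$, and of $h$ as a map into $(\R^q,\|\cdot\|_1)$. The algorithm does not need to know it. The set $\cD$ of points where $f$, $g$ and $h$ are all differentiable has full measure. We denote by $\partial$ the Clarke subdifferential. It is upper semicontinuous, has compact convex values, and contains the gradient wherever the latter exists \cite{Clarke}.

For $x\in X$, let $D(x)$ be the cone of feasible directions of $X$ and $N(x)$ its polar, the normal cone. For $\alpha>0$, let $N(x,\alpha)$ be the convex cone generated by the vectors $-e^i$ with $x_i-l_i<\alpha$ and the vectors $e^i$ with $u_i-x_i<\alpha$. If $x_k\to\bar x$ and $\alpha_k\to0$, then $N(x_k,\alpha_k)\subseteq N(\bar x)$ for large $k$. We also put
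\[
X(x,\alpha)=\{y\in X:\|y-x\|<2\alpha\},\qquad L(x,\lambda,\mu)=f(x)+\lambda^Tg(x)+\mu^Th(x).
\]

\begin{definition}[stationary point]\label{stat}
A point $\bar x\in\cF$ is \emph{stationary} for \eqref{prob} if there are $\lambda\ge0$ and $\mu$ such that $\lambda^Tg(\bar x)=0$ and $0\in\partial_xL(\bar x,\lambda,\mu)+N(\bar x)$.
\end{definition}

For $C^1$ functions these are the KKT conditions used in \cite{BLL}.

\begin{definition}[interior constraint qualification]\label{icq}
Let $\bar x\in\cS\cap X$. A triple $(\lambda,\mu,\xi)\in\R^m_+\times\R^q\times N(\bar x)$ is \emph{abnormal} if $(\lambda,\mu)\neq0$, $\lambda^Tg(\bar x)=0$ and $0\in\partial\phi(\bar x)$, where
\[
\phi(x)=\lambda^Tg(x)+\mu^Th(x)+\xi^T(x-\bar x).
\]
The point $\bar x$ satisfies the \emph{ICQ} if, for every abnormal triple, $\mu\ne0$ and there is $\kappa<1$ such that
\begin{equation}\label{icqineq}
\phi(x)\le\kappa\|\mu\|\,\|h(x)\|\qquad\text{for all $x\in\Omega$ near $\bar x$.}
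\end{equation}
\end{definition}

Inequality \eqref{icqineq} is always true with $\kappa=1$. It is modeled on the pseudonormality of Bertsekas and Ozdaglar \cite{BO}, which corresponds to $\kappa=0$. As with the MFCQ in \cite{BLL}, we do not assume $h(\bar x)=0$. When $h(\bar x)\ne0$, continuity shows that the ICQ can fail only through an abnormal triple whose $\mu$ is a nonnegative multiple of $h(\bar x)$. For $C^1$ functions this means that $\bar x$ is a Fritz John point of $\min\{\|h(x)\|^2:x\in\cS\cap X\}$.

For $C^1$ functions, the MFCQ of \cite{BLL} consists of two requirements. First, no $\mu\neq0$ satisfies $\sum_j\mu_j\nabla h_j(\bar x)^Td\ge0$ for all $d\in D(\bar x)$. Second, some $d\in D(\bar x)$ satisfies $\nabla h_j(\bar x)^Td=0$ for all $j$ and $\nabla g_\ell(\bar x)^Td<0$ for all $\ell\in I(\bar x)=\{\ell:g_\ell(\bar x)=0\}$.

\begin{proposition}\label{cases}
The MFCQ implies the ICQ. If $g$ and $h$ are affine and $\cF\neq\emptyset$, the ICQ holds at every point of $\cS\cap X$.
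\end{proposition}
\begin{proof}
In both cases an abnormal triple has $\nabla\phi(\bar x)=0$. Under the MFCQ, multiplying this equation by the direction $d$ gives $\lambda=0$, and the first requirement then gives $\mu=0$. So there is no abnormal triple. In the affine case $\phi$ is constant and is nonpositive on $\cF$, so \eqref{icqineq} holds with $\kappa=0$. Moreover, $\mu=0$ would give $\phi(x_0)<0=\phi(\bar x)$, which is impossible.
\end{proof}

\begin{example}
Let $X=[-1,1]^2$, $m=0$, $h_1(x)=x_2-|x_1|$ and $h_2=2h_1$. At the origin the abnormal triples are those with $\xi=0$ and $\mu_1=-2\mu_2\neq0$. They have $\phi\equiv0$, so the ICQ holds. The example also shows why nonsmooth equalities need care. Since $\partial|h_1|(0)=[-1,1]^2$, the origin is Clarke stationary for the exact penalty function $x_1+\rho|h_1(x)|$ for every $\rho\ge1$. Yet, for $f(x)=x_1$, it is not stationary in the sense of Definition~\ref{stat}.
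\end{example}

For $x\in\Omega$ we introduce the multiplier estimates and their size,
\begin{gather*}
\lambda_\ell(x;\eps)=\frac{\eps}{-g_\ell(x)},\qquad
\mu_j(x;\eps)=\frac2\eps\,\mathrm{sign}(h_j(x))\,(|h_j(x)|-\zeta\eps)^+,\\
M(x;\eps)=1+\|\lambda(x;\eps)\|_1+\|\mu(x;\eps)\|_1 .
\end{gather*}
On $\Omega\cap\cD$ we have $\nabla P(x;\eps)=\nabla_xL(x,\lambda(x;\eps),\mu(x;\eps))$. The definitions also give
\begin{equation}\label{basic}
\gmin(x)\ge\frac{\eps}{M(x;\eps)},\qquad |h_j(x)|\le\eps M(x;\eps),\qquad \Big|\mu_j(x;\eps)-\frac{2h_j(x)}\eps\Big|\le2 .
\end{equation}
We fix a positive $\Gamma\ge\max_{\ell}\max_X|g_\ell|$, so that $B(x)=\sum_\ell\log(\Gamma/|g_\ell(x)|)$ is nonnegative on $\Omega$.

The next proposition shows that the estimates are nearly constant on small balls.

\begin{proposition}\label{local}
Let $x\in\Omega$, $\omega\ge4\Lambda$ and $0<\alpha\le\min\{\eps,\gmin(x)\}/\omega$. Then $X(x,\alpha)\subseteq\Omega$, and every $y\in X(x,\alpha)$ satisfies
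\[
|\lambda_\ell(y;\eps)-\lambda_\ell(x;\eps)|\le\frac{4\Lambda}\omega\lambda_\ell(x;\eps),\qquad
\|\mu(y;\eps)-\mu(x;\eps)\|_1\le\frac{4\Lambda}\omega .
\]
Moreover, $M(y;\eps)\le2M(x;\eps)$, and $P(\cdot;\eps)$ is $2\Lambda M(x;\eps)$-Lipschitz on $X(x,\alpha)$.
\end{proposition}
\begin{proof}
We have $|g_\ell(y)-g_\ell(x)|\le(2\Lambda/\omega)|g_\ell(x)|\le|g_\ell(x)|/2$. This gives the inclusion and the first inequality. The second holds because $\mu_j$ is a $(2/\eps)$-Lipschitz function of $h_j$ and $\|h(y)-h(x)\|_1\le2\Lambda\eps/\omega$. Together they give the bound on $M(y;\eps)$. Finally, along a segment in the convex set $X(x,\alpha)$, traversed at unit speed, the derivative of $P$ is almost everywhere bounded in modulus by $\Lambda M(y;\eps)$.
\end{proof}

Our stationarity measure for the merit function is
\[
\chi(x;\eps,\alpha)=\dist\Big(0,\ \conv\{\nabla P(y;\eps):y\in X(x,\alpha)\cap\Omega\cap\cD\}+N(x,\alpha)\Big).
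\]
It is used only in the analysis. It is upper semicontinuous, hence measurable, because $X(x,\alpha)$ and $N(x,\alpha)$ are defined by strict inequalities.

\begin{definition}[quasi-central sequence]
A sequence $\{(x_k,\eps_k,\alpha_k)\}$ in $\Omega\times(0,\infty)^2$ is \emph{quasi-central} if
\[
\eps_k\to0,\qquad \frac{\alpha_k}{\min\{\eps_k,\gmin(x_k)\}}\to0,\qquad \frac{\chi(x_k;\eps_k,\alpha_k)}{M(x_k;\eps_k)}\to0 .
\]
\end{definition}

\section{Decreasing $P(x;\eps)$ for a fixed $\eps$}\label{sec:fixed}

Coordinate directions can all fail at a nonstationary point of a nonsmooth function. The procedure below therefore uses samples along the coordinates to steer a trial point inside a small ball, until that point gives sufficient decrease. Its ingredients are known. The alternative between descent and approximate stationarity comes from \cite{Gold,Zhang}, the steering of the step by online gradient updates from \cite{CMO}, and the differences across a small random box from the estimator of Gupal (see \cite{Kiw10}). We arrange them so that every sample lies in $X$.

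\medskip\noindent\fbox{\parbox{0.96\textwidth}{\small
\centerline{\bf Sampling Step $(x,\eps,\alpha,\omega,s,R)$.}\smallskip
{\bf Data.} $M=M(x;\eps)$, $\ \tau=s/\omega$, $\ \beta=\tau\alpha/(1+\|u-l\|)$, $\ C=\{y\in X:\|y-x\|\le\alpha\}$, $\ y=x$.

\smallskip{\bf Repeat} $R\lceil8n/\tau^2\rceil$ times:
\begin{itemize}
\item[] {\bf Step 1.} If $P(y;\eps)\le P(x;\eps)-sM\alpha$, {\bf return} $y$ \emph{(success)}.
\item[] {\bf Step 2.} Draw $i\in\{1,\dots,n\}$, $t\in[0,1]$ and $U\in X$ uniformly and independently. Let $U^+$ and $U^-$ be $U$ with its $i$th component replaced by $u_i$ and $l_i$, respectively. Set
\[
w^\pm=(1-\beta)(x+t(y-x))+\beta U^\pm,\qquad G=n\,\frac{P(w^+;\eps)-P(w^-;\eps)}{\beta(u_i-l_i)}\,e^i,
\]
with $G=0$ if one of the two evaluations fails.
\item[] {\bf Step 3.} Replace $y$ by the projection of $y-\dfrac{\tau\alpha}{n\omega M}\,G$ onto $C$.
\end{itemize}
{\bf Return} \emph{failure}.}}
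\medskip

Each repetition takes three evaluations.

\subsection{Convergence analysis}

We show that a failure is unlikely unless $x$ is nearly stationary for the merit function.

\begin{proposition}\label{sampling}
Let $x,\eps,\alpha,\omega$ be as in Proposition~\ref{local}, with $\eps\le1$, and let $s\in(0,1]$. Then the Sampling Step evaluates only points of $\Omega$. If $\chi(x;\eps,\alpha)\ge4sM(x;\eps)$, it fails with probability at most $2^{-R}$.
\end{proposition}
\begin{proof}
We omit $\eps$ and set $A=\omega M$. Thus $sM=\tau A$, $\beta\le\tau\le1$, and $P$ is $(A/2)$-Lipschitz on $X(x,\alpha)$. For $y'\in C$ and $U'\in X$, the point $(1-\beta)y'+\beta U'$ lies in $X$ at distance less than $\tau\alpha$ from $y'$. Hence it belongs to $X(x,\alpha)\subseteq\Omega$, which proves the first claim.

Suppose that $\chi=\chi(x;\eps,\alpha)\ge4\tau A$. Let $v^*$ be the element of least norm in the closure of the convex set that defines $\chi$, and let $d=-v^*/\chi$. Then $(\nabla P(w)+\xi)^Td\le-\chi$ for all $w\in X(x,\alpha)\cap\cD$ and all $\xi\in N(x,\alpha)$. Since $N(x,\alpha)$ is a cone, $\xi^Td\le0$ on it, and therefore $y^*=x+\alpha d\in C$. Taking $\xi=0$ we get
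\begin{equation}\label{sep}
\nabla P(w)^T(x-y^*)\ge4\tau A\alpha\qquad\text{for all }w\in X(x,\alpha)\cap\cD .
\end{equation}

Consider a repetition in which $y$ does not pass the test of Step 1, and take expectations conditional on the past. The point $w=(1-\beta)(x+t(y-x))+\beta U$ has a density, so $w\in\cD$ almost surely. By the fundamental theorem of calculus and Fubini's theorem, the difference quotient in Step 2 is almost surely the average of $(\nabla P(w))_i$ over the component $U_i$. With Jensen's inequality this gives
\[
\E[G]=\E[\nabla P(w)],\qquad \E\|G\|^2\le n\,\E\|\nabla P(w)\|^2\le nA^2 .
\]
Integrating over $t$ instead, we obtain
\begin{align*}
(1-\beta)\,\E[G]^T(y-x)&=\E\big[P((1-\beta)y+\beta U)-P((1-\beta)x+\beta U)\big]\\
&\ge P(y)-P(x)-\tau A\alpha>-2\tau A\alpha .
\end{align*}
Since $\beta\,|\E[G]^T(y-x)|\le\tau A\alpha$, it follows that $\E[G]^T(y-x)\ge-3\tau A\alpha$. Adding the expectation of \eqref{sep} gives $\E[G]^T(y-y^*)\ge\tau A\alpha$. The projection is nonexpansive, so the next trial point $y^{\rm new}$ satisfies
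\[
\E\|y^{\rm new}-y^*\|^2\le\|y-y^*\|^2-2\frac{\tau\alpha}{nA}\,\tau A\alpha+\Big(\frac{\tau\alpha}{nA}\Big)^2nA^2=\|y-y^*\|^2-\frac{\tau^2\alpha^2}n .
\]
We sum this inequality over the repetitions that precede the first success, and use $\|y-y^*\|\le2\alpha$ on $C$. From any starting point in $C$, the expected number of such repetitions is at most $4n/\tau^2$. By Markov's inequality, a block of $\lceil8n/\tau^2\rceil$ repetitions contains no success with conditional probability at most $1/2$. The procedure fails only if this happens for $R$ consecutive blocks.
\end{proof}

\section{The main algorithm}\label{sec:main}

The algorithm calls the Sampling Step with smaller and smaller target slopes $s$. It reduces $\eps$ when even the smallest slope allowed is not achieved.

\medskip\noindent\fbox{\parbox{0.96\textwidth}{\small
\centerline{\bf Algorithm LOG-DFS.}\smallskip
{\bf Data.} $x_0\in\Omega$, $\eps_0\in(0,1]$, $\theta\in(0,1)$, $\omega_0\ge1$, an integer $\bar R\ge0$, and $\eta_0=1$.

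\smallskip{\bf For} $k=0,1,2,\dots$ {\bf do}
\begin{itemize}
\item[] {\bf Step 1.} Set $M_k=M(x_k;\eps_k)$, $\alpha_k=\min\{\eps_k,\gmin(x_k)\}/\omega_k$ and $R_k=\bar R+\lceil2\log_2(k+2)\rceil$. Call the Sampling Step $(x_k,\eps_k,\alpha_k,\omega_k,s,R_k)$ for $s=1,\frac12,\frac14,\dots,\eta_k$, in this order. Stop at the first success, and denote its slope by $s_k$.
\item[] {\bf Step 2.} If all calls fail, set $x_{k+1}=x_k$ and $(\eps_{k+1},\eta_{k+1},\omega_{k+1})=(\theta\eps_k,\ \eta_k/2,\ \omega_k+1)$.
\item[] {\bf Step 3.} Otherwise keep $\eps_k,\eta_k,\omega_k$ unchanged, and take any $x_{k+1}\in\Omega$ with
\[
P(x_{k+1};\eps_k)\le P(x_k;\eps_k)-s_kM_k\max\{\alpha_k,\|x_{k+1}-x_k\|\}.
\]
\end{itemize}
{\bf Endfor}}}
\medskip

The point returned by the Sampling Step is always acceptable in Step 3. Another candidate, found by a linesearch or from a model, may be used instead if it is chosen measurably from the information collected so far. Such optional evaluations are not counted below.

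Two features drive the analysis. The radius $\alpha_k$ becomes small relative to $\eps_k$ and $\gmin(x_k)$, so that all the samples of an iteration see nearly the same Lagrangian. The required decrease is proportional to $M_k$, which compensates for the short steps near the boundary.

\subsection{Convergence analysis}

We set $K=\{k:\eps_{k+1}<\eps_k\}$, $\chi_k=\chi(x_k;\eps_k,\alpha_k)$ and $\Phi_k=P(x_k;\eps_k)+m\eps_k\log\Gamma$. Thus $\Phi_k$ is the sum of $f(x_k)$, $\eps_kB(x_k)$ and the penalty term. Since $B\ge0$, we have $\Phi_k\ge\min_Xf$ and
\begin{align}
\Phi_{k+1}&\le\Phi_k+\|h(x_k)\|^2/(\theta\eps_k) &&\text{for }k\in K,\label{up}\\
\Phi_{k+1}&\le\Phi_k-s_kM_k\max\{\alpha_k,\|x_{k+1}-x_k\|\} &&\text{for }k\notin K.\label{down}
\end{align}
The first result holds for every realization of the random draws.

\begin{proposition}\label{count}
The set $K$ is infinite. Hence $\eps_k\to0$, $\eta_k\to0$ and $\omega_k\to\infty$. Let $k_0<k_1<\cdots$ be its elements, and let
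\[
H_r=\Phi_0-\min_Xf+\sum_{k\in K,\ k<k_r}\frac{\|h(x_k)\|^2}{\theta\eps_k}.
\]
The number of evaluations made up to the end of iteration $k=k_r$ is at most
\begin{equation}\label{evals}
36\,nR_k\frac{\omega_k^2}{\eta_k^2}\Big(r+1+\frac{H_r\,\omega_k}{\eps_k\eta_k}\Big).
\end{equation}
Only finitely many evaluations of Step 1 fall outside $\Omega$, and none does if $\omega_0\ge4\Lambda$.
\end{proposition}
\begin{proof}
By \eqref{basic}, $M_k\alpha_k\ge\eps_k/\omega_k$. So each iteration $k\notin K$ lowers $\Phi$ by at least $\eps_k\eta_k/\omega_k$, a quantity that is nonincreasing in $k$. If $K$ were finite, $\Phi_k$ would tend to $-\infty$. For $k=k_r$, summing \eqref{up} and \eqref{down} gives $k-r\le H_r\omega_k/(\eps_k\eta_k)$. Each of the iterations $0,\dots,k$ costs at most $3R_k\sum_s9n\omega_k^2/s^2\le36nR_k\omega_k^2/\eta_k^2$ evaluations, and \eqref{evals} follows. The last claim follows from Proposition~\ref{sampling}.
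\end{proof}

Since $H_r=O(1/\eps_{k_r})$, both $R_{k_r}$ and $\omega_{k_r}$ are $O(r)$. Without any qualification, \eqref{evals} is therefore $O(nr^4\eps_{k_r}^{-2}\eta_{k_r}^{-3})$, where $r=\log_2(1/\eta_{k_r})$.

We call iteration $k$ \emph{reliable} if $\omega_k\ge4\Lambda$ and $\chi_k<4sM_k$ for every $s$ whose call failed at that iteration. In particular, a reliable $k\in K$ has $\chi_k<4\eta_kM_k$.

\begin{proposition}\label{reliable}
Almost surely, all but finitely many iterations are reliable. If $\omega_0\ge4\Lambda$, all iterations are reliable with probability at least $1-2^{-\bar R}$.
\end{proposition}
\begin{proof}
Condition on the history before iteration $k$, and suppose $\omega_k\ge4\Lambda$. Let $s^*$ be the largest $s\in\{1,\frac12,\dots,\eta_k\}$ with $\chi_k\ge4sM_k$. The iteration can be unreliable only if $s^*$ exists and its call is made and fails. By Proposition~\ref{sampling} this has probability at most $2^{-R_k}\le2^{-\bar R}(k+2)^{-2}$. These bounds sum to less than $2^{-\bar R}$. The claims follow from the union bound, the Borel--Cantelli lemma and $\omega_k\to\infty$.
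\end{proof}

A reliable iteration in $K$ provides an approximate KKT point. We write $\partial_\delta\varphi(x)=\conv\bigcup_{\|y-x\|\le\delta}\partial\varphi(y)$ for the Goldstein subdifferential.

\begin{proposition}\label{certificate}
Let $\zeta=1$, let $k\in K$ be reliable, and let $\delta=\eps_k$. There are $\hat\lambda\ge0$ and $\hat\mu$ such that $\hat\lambda_\ell|g_\ell(x_k)|\le2\delta$ for all $\ell$, $|h_j(x_k)|\le M_k\delta$ for all $j$, and
\[
\dist\Big(0,\ \partial_\delta f(x_k)+\sum_\ell\hat\lambda_\ell\,\partial_\delta g_\ell(x_k)+\sum_j\hat\mu_j\,\partial_\delta h_j(x_k)+N(x_k,\delta)\Big)<4M_k\eta_k .
\]
\end{proposition}
\begin{proof}
For either value of $\zeta$, Carath\'eodory's theorem gives points $y^0,\dots,y^n\in X(x_k,\alpha_k)\cap\cD$, convex weights $w_i$ and $\xi\in N(x_k,\alpha_k)$ such that
\begin{equation}\label{cara}
\Big\|\sum_{i=0}^nw_i\nabla P(y^i;\eps_k)+\xi\Big\|<4M_k\eta_k .
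\end{equation}
Note that $2\alpha_k\le\delta$. Put $\hat\lambda=\sum_iw_i\lambda(y^i;\eps_k)$ and $\hat\mu=\sum_iw_i\mu(y^i;\eps_k)$. The first two bounds follow from Proposition~\ref{local} and \eqref{basic}. On $X(x_k,\alpha_k)$ each $h_j$ varies by at most $4\Lambda\alpha_k\le\eps_k$. As $\zeta=1$, the numbers $\mu_j(y^i;\eps_k)$, $i=0,\dots,n$, cannot take both signs. Hence $\sum_iw_i\mu_j(y^i;\eps_k)\nabla h_j(y^i)\in\hat\mu_j\partial_\delta h_j(x_k)$. The analogous inclusions for $f$ and $g_\ell$ hold because their coefficients are nonnegative.
\end{proof}

We now state the main result. The word \emph{definable} refers to a fixed o-minimal structure on the real field \cite{vdDM}. Semialgebraic functions are an example, as are functions built from polynomials, $\exp$, $\log$, $\max$ and $\min$.

\begin{theorem}\label{main}
Let $f,g,h$ be locally Lipschitz and let $\{x_k\}$ be generated by Algorithm LOG-DFS. The following statements hold with probability one.
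\begin{itemize}
\item[(a)] Every limit point of $\{x_k\}_K$ that satisfies the ICQ is stationary for \eqref{prob}.
\end{itemize}
If all limit points of $\{x_k\}_K$ satisfy the ICQ, then in addition:
\begin{itemize}
\item[(b)] $\{M_k\}_K$ and $\{H_r\}$ are bounded, and the count \eqref{evals} is $O(nr^4\eps_{k_r}^{-1}\eta_{k_r}^{-3})$, with a constant that depends only on $\sup_rH_r$ and on the parameters of the algorithm;
\item[(c)] every limit point of the whole sequence $\{x_k\}$ is feasible, and is stationary if it satisfies the ICQ;
\item[(d)] if $f,g,h$ are definable and $\theta<1/2$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{reliable}, we may fix a realization in which all large iterations are reliable.

(a) For large $k\in K$ we have $\chi_k/M_k<4\eta_k$. So $\{(x_k,\eps_k,\alpha_k)\}_K$ is quasi-central. Proposition~\ref{mult} in the appendix shows that if a quasi-central sequence converges to a point satisfying the ICQ, then its multiplier estimates are bounded and the point is stationary. This proves (a).

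(b) If $\{M_k\}_K$ were unbounded, compactness of $X$ would give a subsequence of $K$ along which $x_k$ converges and $M_k\to\infty$. This contradicts Proposition~\ref{mult}. Let $\bar M=\sup_KM_k$. By \eqref{basic}, $\|h(x_k)\|^2/\eps_k\le q\bar M^2\eps_k$ on $K$, and these numbers have a finite sum because $\eps_{k_r}=\theta^r\eps_0$. So $\{H_r\}$ is bounded, and the count follows from \eqref{evals}.

(c) By (b), \eqref{up} and \eqref{down}, the increases of $\Phi_k$ are summable. As $\Phi_k$ is bounded below, it converges to some $\Phi^*$. In particular the penalty term stays bounded, so $h(x_k)\to0$ and all limit points are feasible.

Let $\bar x$ be a limit point. By Proposition~\ref{mult}, it is enough to find a subsequence converging to $\bar x$ along which $\chi_k/M_k\to0$. We use an escape argument like that of \cite{Kiw07}. If there is no such subsequence, there are $\rho>0$ and $\sigma\in(0,1]$ such that $\chi_k\ge8\sigma M_k$ for all large $k$ with $\|x_k-\bar x\|\le2\rho$. Consider such a $k$, large enough to be reliable and to have $\eta_k\le\sigma$. Then $k\notin K$. Moreover, either $s_k=1$, or the call with slope $2s_k$ failed and $\chi_k<8s_kM_k$. In both cases $s_k\ge\sigma$, so \eqref{down} gives
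\[
\Phi_k-\Phi_{k+1}\ge\sigma\|x_{k+1}-x_k\| .
\]
Now take an arbitrarily large $k$ with $\|x_k-\bar x\|\le\rho$. Since $K$ is infinite, there is a first $k'>k$ with $\|x_{k'}-\bar x\|>2\rho$. Summing from $k$ to $k'-1$ gives $\Phi_k-\Phi_{k'}\ge\sigma\rho$. This contradicts the convergence of $\Phi_k$.

(d) Put $z_r=x_{k_r}=x_{k_r+1}$. By \eqref{basic}, $\gmin(z_r)\ge\eps_{k_r}/\bar M$ and $|h_j(z_r)|\le\bar M\eps_{k_r}$. Hence both $\Phi_{k_r}$ and $\Phi_{k_r+1}$ equal $f(z_r)+O(r\theta^r)$, and $f(z_r)\to\Phi^*$. For $k_r<k<k_{r+1}$ we have $s_kM_k\ge2^{-r-1}$, so \eqref{down} yields
\begin{equation}\label{length}
\sum_{k_r<k<k_{r+1}}\|x_{k+1}-x_k\|\le2^{r+1}\Big(|f(z_r)-\Phi^*|+|f(z_{r+1})-\Phi^*|+O(r\theta^r)\Big).
\end{equation}
Choose a rational $a>1$ with $\theta\le2^{-a}$. For $t=2^{-r}$ and $k=k_r$ with $r$ large, we have $\eta_k=t$ and $2\alpha_k\le\eps_k\le t^a$. Take the points $y^i$ of \eqref{cara}, and set $\pi^i=(\lambda(y^i;\eps_k),\mu(y^i;\eps_k))$ and $c=(g,h)$. Proposition~\ref{local} and \eqref{basic} give $\|\pi^i\|_1\le2\bar M$ and $|\pi^i_\ell c_\ell(y^i)|\le4\bar M^2\eps_k$. Thus $z_r$ belongs to the set $W(2^{-r})$ of Proposition~\ref{values}, with $C_0=4\bar M^2$. That proposition gives $\sum_r2^r|f(z_r)-\Phi^*|<\infty$. Since $2\theta<1$, the right-hand sides of \eqref{length} are summable. So $\{x_k\}$ has finite length and converges. Its limit is stationary by (a).
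\end{proof}

\section{Continuously differentiable problems}\label{sec:smooth}

Throughout this section $f$, $g$ and $h$ are $C^1$, as in \cite{BLL}.

\subsection{Characterization of the qualification}

The next result is an interior point counterpart of the characterization in \cite{AHPS}.

\begin{proposition}\label{equiv}
Let $\bar x\in\cF$ lie in the closure of $\Omega$. The following are equivalent.
\begin{itemize}
\item[(a)] The point $\bar x$ satisfies the ICQ.
\item[(b)] $M(x_k;\eps_k)$ is bounded along every quasi-central sequence with $x_k\to\bar x$.
\item[(c)] Both of these conditions hold:
\begin{itemize}
\item[(c1)] some $d\in D(\bar x)$ satisfies $\nabla g_\ell(\bar x)^Td<0$ for all $\ell\in I(\bar x)$;
\item[(c2)] there is $\kappa'$ such that $\dist(x,\cF)\le\kappa'\|h(x)\|$ for all $x\in\Omega$ near $\bar x$.
\end{itemize}
\end{itemize}
\end{proposition}
\begin{proof}
Proposition~\ref{mult} gives (a)$\Rightarrow$(b).

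(c)$\Rightarrow$(a). Take an abnormal triple, so that $\nabla\phi(\bar x)=0$. If $\mu=0$, then (c1) gives $\nabla\phi(\bar x)^Td<0$. Hence $\mu\ne0$. For $x\in\Omega$, let $z$ be a nearest point of $\cF$. Then $\phi(z)\le0$, and $z\to\bar x$ as $x\to\bar x$. By the mean value theorem and (c2), $\phi(x)\le\phi(x)-\phi(z)\le o(1)\|h(x)\|$. This implies \eqref{icqineq}.

(b)$\Rightarrow$(c). Suppose (c) fails. For each small $\sigma>0$ we construct $x\in\Omega$ and $\eps>0$ such that, as $\sigma\to0$,
\begin{equation}\label{bad}
x\to\bar x,\qquad\eps\to0,\qquad M=M(x;\eps)\to\infty,\qquad\dist(-\nabla P(x;\eps),N(x))=o(M).
\end{equation}
The last distance bounds $\chi(x;\eps,\alpha)$ for every $\alpha>0$, so \eqref{bad} contradicts (b).

Assume first that (c1) fails, so that $I=I(\bar x)\neq\emptyset$. Then $\min_{\ell\in I}|g_\ell(x)|=o(\|x-\bar x\|)$ on $\cS\cap X$, since otherwise a limit of the directions $(x-\bar x)/\|x-\bar x\|$ would satisfy (c1). Therefore $\Psi(x)=\prod_{\ell\in I}|g_\ell(x)|^{1/|I|}$ is also $o(\|x-\bar x\|)$ there. Choose $t\in(0,\sigma]$ such that, on $Y=\{x\in\cS\cap X:\|x-\bar x\|\le t\}$, we have $\Psi\le\sigma t$ and $g_\ell<0$ for $\ell\notin I$. Choose $z\in\Omega$ with $\|z-\bar x\|\le t/2$, and let $x$ maximize $\Psi(x)-(4\sigma/t)\|x-z\|^2$ over $Y$. The maximum is positive, so $x\in\Omega$ and $\|x-z\|<t/2$. Optimality gives $\dist(\nabla\Psi(x),N(x))\le4\sigma$. We multiply by $\eps|I|/\Psi(x)$ and use $\Psi(x)\ge\gmin(x)$ to get
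\[
\dist\Big(-\sum_{\ell\in I}\lambda_\ell(x;\eps)\nabla g_\ell(x),\,N(x)\Big)\le\frac{4\sigma m\eps}{\gmin(x)}\le4\sigma mM .
\]
Take $\eps=\gmin(x)^{1/3}$. Then $\eps\to0$ and $M\ge\eps^{-2}$, while the remaining terms of $\nabla P$ are $O(1/\eps)$. So \eqref{bad} holds.

Assume now that (c2) fails. There is $z\in\Omega$ with $\|z-\bar x\|\le\sigma$ and $\|h(z)\|<\sigma t$, where $t=\dist(z,\cF)\in(0,\sigma]$. On the compact set $\{x\in\cS\cap X:\|x-z\|\le t/2\}$ we have $\|h\|\ge\underline h$ for some $\underline h>0$. Choose $\tau\in(0,\sigma\underline h]$ with $\|h(z)\|+\tau B(z)<\sigma t$. Let $x$ minimize
\[
\|h(x)\|+\tau B(x)+(4\sigma/t)\|x-z\|^2
\]
over $\Omega$; a minimizer exists because the sublevel sets are compact. Then $\|x-z\|<t/2$ and $\|h(x)\|\ge\underline h$. Set $b=(2\|h(x)\|/\tau)^{1/2}\ge\sigma^{-1/2}$ and $\eps=b\tau=2\|h(x)\|/b$. Multiplying the optimality condition by $b$ gives
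\[
\dist\Big(-\sum_j\frac{2h_j(x)}\eps\nabla h_j(x)-\eps\nabla B(x),\,N(x)\Big)\le4\sigma b .
\]
By \eqref{basic}, the vector on the left equals $-\nabla P(x;\eps)+O(1)$, and $M\ge b-2q$. So \eqref{bad} holds again.
\end{proof}

Unlike the MFCQ, condition (c1) does not involve $h$. For convex $g$ it always holds, with $d=x_0-\bar x$. It cannot simply be deleted, whichever interior method is used.

\begin{example}\label{cusp}
Let $X=[-1,1]^2$, $q=0$, $f=x_1$, $g_1=x_2-(x_1^+)^2$ and $g_2=-x_2$. Moving vertically shows that $\dist(x,\cF)\le g_1(x)^++g_2(x)^+$ on $X$, so a global error bound holds. The closure of $\Omega$ is $\{x\in\cF:x_1\ge0\}$. At a point of this set take $d=(-x_1,-2x_2)$, or $d=(-1,0)$ at the origin. Then $d\in D(x)$, $d$ is orthogonal to the active gradients $\nabla g_\ell(x)$, and $\nabla f(x)^Td<0$. Hence no sequence in $\Omega$ has a stationary limit point.
\end{example}

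\subsection{Convergence of Algorithm LOG-DFL}

We recall the features of LOG-DFL \cite{BLL} that we need. Its parameters include $\gamma>0$, $\delta\in(0,1)$ and $p>1$. Iteration $k$ starts from $y^1=x_k$ and treats the coordinates in turn. At $y^i$ it tries $d=\pm e^i$, one after the other, with a step $\hat\alpha\le\tilde\alpha_k^i$ and the test
\begin{equation}\label{test}
P(y^i+\hat\alpha d;\eps_k)\le P(y^i;\eps_k)-\gamma\hat\alpha^2 .
\end{equation}
As in the analysis of \cite{BLL}, the trial step is understood to be positive whenever $d\in D(y^i)$. The first successful step is repeatedly enlarged by the factor $1/\delta$, and truncated at the bound. This stops when the bound is accepted, or when the next trial point leaves $\Omega$ or violates \eqref{test}. The accepted step $\alpha_k^i$, which is zero if both directions fail, leads to $y^{i+1}$. The iterations in $K=\{k:\eps_{k+1}<\eps_k\}$ satisfy
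\begin{equation}\label{rule}
\Delta_k:=\max_i\{\tilde\alpha_k^i,\alpha_k^i\}\le\min\{\eps_k^p,\gmin(x_k)^2\}.
\end{equation}
By \cite[Proposition 4.1]{BLL}, which uses no qualification, $K$ is infinite and $\eps_k\to0$.

\begin{theorem}\label{dfl}
Let $\{x_k\}$ be generated by LOG-DFL with the quadratic penalty, that is, with our $P$ and $\zeta=0$. Every limit point of $\{x_k\}_K$ that satisfies the ICQ is stationary for \eqref{prob}. In particular, if $g$ and $h$ are affine and $\cF\neq\emptyset$, all limit points of $\{x_k\}_K$ are stationary.
\end{theorem}
\begin{proof}
Let $\rho_k=(n+1/\delta)\Delta_k$ and $M_k=M(x_k;\eps_k)$. By Propositions~\ref{mult} and~\ref{cases}, it suffices to show that $\{(x_k,\eps_k,\rho_k)\}_K$ is quasi-central.

By \eqref{rule}, $\Delta_k/\eps_k\le\eps_k^{p-1}$ and $\Delta_k/\gmin(x_k)\le\Delta_k^{1/2}\le\eps_k^{p/2}$. So $\rho_k/\min\{\eps_k,\gmin(x_k)\}\to0$ on $K$. For large $k\in K$, Proposition~\ref{local} and the uniform continuity of the gradients on $X$ give $X(x_k,\rho_k)\subseteq\Omega$ and
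\begin{equation}\label{flat}
\sup\{\|\nabla P(y;\eps_k)-\nabla P(x_k;\eps_k)\|:y\in X(x_k,\rho_k)\}=o(M_k).
\end{equation}
All trial points of iteration $k$ lie in $X(x_k,\rho_k)$.

Let $d=\pm e^i$ with $d\notin N(x_k,\rho_k)$. Since $y^i$ and $x_k$ have the same $i$th component, the bound in direction $d$ is at distance at least $\rho_k>\Delta_k/\delta$ from $y^i$, and it is not reached. So if $d$ was tried, some positive step of length at most $\Delta_k/\delta$ violated \eqref{test}. If $d$ was not tried, a step along $-d$ decreased $P$. In both cases the mean value theorem gives $y\in X(x_k,\rho_k)$ with $\nabla P(y;\eps_k)^Td\ge-\gamma\Delta_k/\delta$. By \eqref{flat}, $\nabla P(x_k;\eps_k)^Td\ge-o(M_k)$ for all these $d$. Hence $\dist(-\nabla P(x_k;\eps_k),N(x_k,\rho_k))=o(M_k)$, and so $\chi(x_k;\eps_k,\rho_k)=o(M_k)$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

A derivative-free penalty-barrier method can reach KKT points of \eqref{prob} without differentiability and without the MFCQ. Under the qualification used here, the guarantee covers the whole sequence, and on definable problems the iterates converge. Proposition~\ref{equiv} and Example~\ref{cusp} show the limits on weakening this qualification.

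Some restrictions remain. Algorithm LOG-DFS is randomized, and it uses differences of merit values where LOG-DFL uses only sufficient decrease tests. Its finite-accuracy guarantees begin once $\omega_k\ge4\Lambda$, which may take long if $\omega_0$ is far too small. For LOG-DFL itself we have weakened only the qualification, and only for the quadratic penalty. We have not tested the new method numerically.

\appendix
\section{Technical results}\label{app}

We begin with the result on multipliers used in Sections~\ref{sec:main} and~\ref{sec:smooth}.

\begin{proposition}\label{mult}
Let $\{(x_k,\eps_k,\alpha_k)\}$ be quasi-central, let $x_k\to\bar x$, and let $\bar x$ satisfy the ICQ. Then $M_k=M(x_k;\eps_k)$ is bounded and $\bar x$ is stationary.
\end{proposition}
\begin{proof}
There are $\xi_k\in N(x_k,\alpha_k)$ and convex combinations $v_k$ of gradients $\nabla P(y;\eps_k)$, $y\in X(x_k,\alpha_k)\cap\Omega\cap\cD$, such that $\|v_k+\xi_k\|=o(M_k)$. For large $k$, Proposition~\ref{local} applies with $\omega=\min\{\eps_k,\gmin(x_k)\}/\alpha_k$, which tends to infinity. So $v_k/M_k$ and $\xi_k/M_k$ are bounded. Consider any subsequence along which
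\[
\big(1,\ \lambda(x_k;\eps_k),\ \mu(x_k;\eps_k),\ \xi_k\big)/M_k\to(\lambda_0,\lambda,\mu,\xi).
\]
Then $\lambda_0+\|\lambda\|_1+\|\mu\|_1=1$, $\lambda\ge0$ and $\xi\in N(\bar x)$. Also $\lambda^Tg(\bar x)=0$, because $\eps_k\to0$.

Let $\phi_0=\lambda_0f+\lambda^Tg+\mu^Th$. By Proposition~\ref{local}, $\nabla P(y;\eps_k)/M_k-\nabla\phi_0(y)\to0$ uniformly over $y\in X(x_k,\alpha_k)\cap\cD$. Since $\partial\phi_0$ is upper semicontinuous and $\partial\phi_0(\bar x)$ is convex and compact, the limit $-\xi$ of $v_k/M_k$ satisfies
\begin{equation}\label{fj}
0\in\partial\phi_0(\bar x)+\xi .
\end{equation}

Suppose $\lambda_0=0$, that is, $M_k\to\infty$. Then $(\lambda,\mu,\xi)$ is abnormal, so $\mu\ne0$ by the ICQ. By \eqref{basic}, $2h(x_k)/(\eps_kM_k)\to\mu$. Therefore
\begin{equation}\label{align}
\eps_k=o(\|h(x_k)\|),\qquad \mu^Th(x_k)/\|h(x_k)\|\to\|\mu\| .
\end{equation}
If $\lambda_\ell>0$, then $\lambda_\ell(x_k;\eps_k)\to\infty$, which means $g_\ell(x_k)=o(\eps_k)$. If $(\xi)_i>0$, then $(\xi_k)_i>0$ for large $k$. In that case $\bar x_i=u_i$ and $|(x_k)_i-\bar x_i|<\alpha_k=o(\eps_k)$. The case $(\xi)_i<0$ is symmetric. Hence
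\[
\lambda^Tg(x_k)+\xi^T(x_k-\bar x)=o(\eps_k).
\]
With \eqref{align} this gives $\phi(x_k)/\|h(x_k)\|\to\|\mu\|$, which contradicts \eqref{icqineq}.

So $\lambda_0>0$ for every such subsequence, and $\{M_k\}$ is bounded. By \eqref{basic}, $h(\bar x)=0$. Dividing \eqref{fj} by $\lambda_0$ shows that $\bar x$ is stationary.
\end{proof}

The remaining results use the following facts about o-minimal structures. For (O1)--(O3) see \cite{vdDM}, and for (O4) see \cite[Theorem 5.8]{DDKL}.
\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable data are definable. A definable subset of $\R$ is a finite union of points and intervals.
\item[(O2)] The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone.
\item[(O3)] A definable family of nonempty sets has a definable selection.
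\item[(O4)] If $\varphi$ is locally Lipschitz and definable and $x(\cdot)$ is absolutely continuous, then for almost every $t$ we have $(\varphi\circ x)'(t)=v^Tx'(t)$ for all $v\in\partial\varphi(x(t))$.
\end{itemize}

\begin{lemma}\label{hardy}
Let $a>1$ be rational and let $\varphi:(0,1]\to\R$ be bounded and definable. Then $t|\varphi'(t)|\le(a+1)(|\varphi(t)|+t^a)$ for all small $t>0$.
\end{lemma}
\begin{proof}
Otherwise, by (O1) and (O2), the reverse strict inequality holds on an interval $(0,t_0]$ where $\varphi$ is $C^1$. There $\varphi'$ does not vanish. After shrinking $t_0$ and possibly changing the sign of $\varphi$, we may assume $\varphi>0$. If $\varphi'<0$, then $t^{a+1}\varphi(t)$ is decreasing, so $\varphi$ is unbounded near $0$. If $\varphi'>0$, then $t^{-a-1}\varphi(t)$ is increasing, so $\varphi(t)=O(t^{a+1})$. But in this case $\varphi'(t)>(a+1)t^{a-1}$, which gives $\varphi(t)\ge t^a$. Both cases are impossible.
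\end{proof}

The last proposition adapts Kurdyka's technique of estimating along a definable curve \cite{Kur} to averaged gradients and to constraints. Its first step is a Sard-type statement in the manner of \cite{BDLS}.

\begin{proposition}\label{values}
Let $f$ and $c=(g,h)$ be locally Lipschitz and definable, let $C_0>0$, and let $a>1$ be rational. For $t\in(0,1]$, let $W(t)$ be the set of $x\in X$ for which there are $y^0,\dots,y^n\in X\cap\cD$, $\pi^0,\dots,\pi^n\in\R^{m+q}$, convex weights $w_0,\dots,w_n$ and $\xi\in N(x,C_0t^a)$ such that, for all $i$ and $\ell$,
\begin{gather*}
\|y^i-x\|\le C_0t^a,\qquad\|\pi^i\|_1\le C_0,\qquad|\pi^i_\ell c_\ell(y^i)|\le C_0t^a,\\
\|v\|\le C_0t,\quad\text{where}\quad v=\sum_iw_i\Big(\nabla f(y^i)+\sum_\ell\pi^i_\ell\nabla c_\ell(y^i)\Big)+\xi .
\end{gather*}
If $z_r\in W(2^{-r})$ for all large $r$ and $f(z_r)\to f^*$, then $\sum_r2^r|f(z_r)-f^*|<\infty$.
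\end{proposition}
\begin{proof}
Consider the definable set
\[
Z=\Big\{x\in X:\ 0\in\partial f(x)+\sum_{\ell:\,c_\ell(x)=0}\mathrm{span}\,\partial c_\ell(x)+N(x)\Big\}.
\]
We first show that $f(Z)$ is finite. If not, (O1)--(O3) give an open interval and a $C^1$ curve $x(t)\in Z$ on it with $f(x(t))=t$, along which the set of vanishing $c_\ell$ and the set of active bounds are constant. By (O4), for almost every $t$ the vector $x'(t)$ has inner product $1$ with all of $\partial f(x(t))$, and $0$ with all the other terms of the inclusion defining $Z$. This is a contradiction.

All the objects in the definition of $W(t)$ are uniformly bounded, including $\xi$. Passing to convergent subsequences, we see that any limit of points of $W(t)$, as $t\to0$, belongs to $Z$. Hence $f^*\in f(Z)$. Since $f(Z)$ is finite, for large $r$ we have
\[
|f(z_r)-f^*|=\dist(f(z_r),f(Z))\le\psi(2^{-r}),\qquad\text{where }\ \psi(t)=\sup_{x\in W(t)}\dist(f(x),f(Z)).
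\]

The sets $W(t)$ form a definable family and increase with $t$, so they are all nonempty. By (O3) we select definably a point $x(t)\in W(t)$ with $\dist(f(x(t)),f(Z))\ge\psi(t)/2$, together with corresponding $y^i(t)$, $\pi^i(t)$, $w_i(t)$, $\xi(t)$ and $v(t)$. By (O2), all their components are $C^1$ and monotone on some interval $(0,t_0]$. So $\int_0^{t_0}\|x'\|\,dt<\infty$, and $x(t)$ tends to a point $x^\circ\in Z$ as $t\to0$. Consequently
\begin{equation}\label{psi}
\psi(t)\le2|f(x(t))-f(x^\circ)| .
\end{equation}

We now apply Lemma~\ref{hardy}. The functions $y^i-x$ and $f\circ y^i-f\circ x$ are $O(t^a)$, so their derivatives are $O(t^{a-1})$. For the constraints, the lemma gives
\[
|\pi^i_\ell\,(c_\ell\circ y^i)'|\le\frac{a+1}t\big(|\pi^i_\ell c_\ell(y^i)|+C_0t^a\big)=O(t^{a-1}).
\]
For small $t$, each component of $\xi(t)$ either vanishes or has a constant sign. In the second case the same component of $x(t)$ stays within $C_0t^a$ of a fixed bound, so its derivative is $O(t^{a-1})$. Thus $\xi^Tx'=O(t^{a-1})$. Since $y^i(t)\in\cD$, the ordinary chain rule holds along each curve $y^i$. Combining these estimates,
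\[
v^Tx'=\sum_iw_i\Big((f\circ y^i)'+\sum_\ell\pi^i_\ell\,(c_\ell\circ y^i)'\Big)+O(t^{a-1})=(f\circ x)'+O(t^{a-1}).
\]
After shrinking $t_0$, there is therefore a constant $C_1$ with $|(f\circ x)'(t)|\le C_0t\|x'(t)\|+C_1t^{a-1}$ on $(0,t_0]$. Finally, $\sum_{r\ge0:\,2^{-r}\ge t}2^r\le2/t$. By \eqref{psi} and an exchange of sum and integral,
\[
\sum_{r:\,2^{-r}\le t_0}2^r\psi(2^{-r})\le4\int_0^{t_0}\big(C_0\|x'(t)\|+C_1t^{a-2}\big)\,dt,
\]
which is finite because $a>1$.
\end{proof}

\end{document}
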